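\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ds}{\mathrm D_{\mathrm s}}
\newcommand{\Dh}{\mathrm D_{\mathrm h}}
\newcommand{\Dg}{\mathrm D_{\mathrm g}}

\begin{document}
\title{Community Detection: The Number of Edge Sums Needed for Exact Recovery at the Critical Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many community detection methods see a weighted graph only through edge sums, that is, through products of the weight matrix with chosen vectors. This paper determines how many such products exact recovery requires, up to a factor $n^{o(1)}$. The model has a fixed number of communities of linear size and average degree $n^{\eta+o(1)}$, $0<\eta\le1$. The weight distributions are known, have light tails, have a density component bounded below on some interval, and differ from one another at the scale of the exact recovery threshold. Let $\gamma$ be the signal-to-noise ratio of the Gaussian approximation to the edge sums, normalized so that this approximation predicts a threshold at $\gamma=1$. Strictly above the information-theoretic threshold, the optimal number of products is $n^{\alpha+o(1)}$ with $\alpha=(\eta-(2\sqrt\gamma-1)_+^2)_+$. We also find the optimal exponent of the number of misclassified nodes for every polynomial budget. The converse holds for all adaptive algorithms with exact real arithmetic and unlimited computation. It follows from a general bound on how well matrix-vector products can predict nonlinear statistics of a matrix with independent entries.
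\end{abstract}

\section{Introduction}

The limits of exact recovery are well understood when the whole graph is observed and the number of communities is fixed. Abbe and Sandon~\cite{AS} found the threshold for the general stochastic block model with binary edges. Thresholds and error exponents for labeled and weighted edges followed in~\cite{JL,YP16,XJL,ADL,DFF}, and the symmetric Gaussian model is treated in detail in~\cite{PK}. In these results the threshold is set by a Chernoff or Hellinger divergence between the edge distributions.

Many algorithms, however, never examine an individual edge. Degree profiling, power and Lanczos iterations, approximate message passing, and graph neural networks with linear aggregation all repeat one operation. They assign a number $v_j$ to each node and compute the \emph{edge sums} $\sum_j A_{ij}v_j$, where $A$ is the weight matrix. Esmaeili and Nosratinia~\cite{EN} based their study of Gaussian and exponential weights on this statistic. They tested the label of one node from its edge sums to the $K$ communities, and proposed a Gaussian approximation of these sums for incomplete graphs. The resulting semi-metric can be much smaller than the Hellinger divergence, because the $K$ sums are in general not sufficient. This raises the question of what their semi-metric measures, and how many edge sums it takes to close the gap.

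Only partial answers are known. In spiked matrix models, transforming the entries before a spectral method improves its performance when the noise is not Gaussian~\cite{LKZ,PWBM}, but this step needs the entries. The best first-order method is identified in~\cite{CMW,MW} for a bounded number of products; for non-Gaussian noise the updates must also act coordinatewise. The lower bounds that we know of for arbitrary adaptive algorithms with exact real products rest on the rotational invariance of Gaussian, Wishart or Haar matrices~\cite{SER,SWYZ,BHSW,DEM}. Invariance is not available here, since the information in question lies in the shape of the distribution of single entries. Community detection from sampled edges or neighborhoods is studied in~\cite{YP14,BMOT}. In those models a query is local, whereas one product involves every edge.

This paper makes two contributions. The first is the optimal trade-off between the number of products and the number of misclassified nodes, at the level of exponents. It holds for complete graphs and for incomplete graphs of polynomial degree, when the edge distributions have light tails and a continuous component and differ at the critical scale. The semi-metric of~\cite{EN} turns out to govern the \emph{cost} of exact recovery. In a complete graph above the information-theoretic threshold, the cost is $n^{o(1)}$ products when $\gamma\ge1$, is $n^{4(\sqrt\gamma-\gamma)+o(1)}$ when $1/4<\gamma<1$, and is $n^{1-o(1)}$ when $\gamma\le 1/4$. The second contribution is the inequality behind the converse. For independent light-tailed entries with a continuous component and average degree $d$, it shows that $m$ adaptive products explain at most a fraction $m/d$, up to logarithms, of the variance of the row sums of an entrywise statistic that is uncorrelated with the entries. It allows atoms and sparsity, and needs no smoothness or invariance.

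\section{System Model \& Main Results}

Notation: $t_+=\max\{t,0\}$, and $|\cdot|$ is the Euclidean norm of a vector. The restriction of a vector $X$ to an index set $S$ is $X_S$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to one.

There are $n$ nodes and a fixed number $K\ge2$ of communities. The labels $x_i$ are independent, with fixed probabilities $\Prob(x_i=a)=\rho_a>0$. The matrix $A$ is symmetric with zero diagonal. Given $x$, its entries above the diagonal are independent, and $A_{ij}$ has distribution $Q_{x_ix_j}$. The distributions $Q_{ab}=Q_{ba}$ are known and depend on $n$. A missing edge has weight zero. We assume the following, for some $p=p_n\le1$ and all $a,b$.
\begin{itemize}
\item[(A1)] \emph{Polynomial degree.} $Q_{ab}(\R\setminus\{0\})\le p$, and $d\triangleq np=n^{\eta+o(1)}$ with $0<\eta\le1$.
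\item[(A2)] \emph{Continuous component.} On some interval of length $c$, the measure $Q_{ab}$ is at least $cp$ times Lebesgue measure.
\item[(A3)] \emph{Critical scale and light tails.} Let $\delta\triangleq\sqrt{(\log n)/d}$. There is a distribution $Q$ with $\mathrm dQ_{ab}/\mathrm dQ=e^{\delta s_{ab}}$, such that the identity $u(w)=w$ and each function $u=s_{ab}$ satisfy
\begin{equation}\label{eq:reg}
\E_Q\big[u^2e^{c|u|}\big]\le Cp .
\end{equation}
\end{itemize}
Assumption (A3) places $O(\log n)$ nats of information at each node, which is the scale of the exact recovery threshold. Section~\ref{sec:ex} checks the assumptions for Gaussian and exponential weights.

A \emph{query} is a vector $v\in\R^n$, and its answer is the exact vector $Av$. An algorithm with $m$ queries chooses each one as an arbitrary measurable function of the earlier answers and a random seed. The seed, queries and answers form the \emph{transcript} $T$, from which the algorithm computes labels $\hat x$. Let $N$ be the number of misclassified nodes, minimized over permutations of the community names. Exact recovery means that $N=0$ w.h.p.

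Let $\mu_{ab}$ be the mean of $Q_{ab}$, and let $\mu,\sigma^2$ be the mean and variance of $Q$. Two semi-metrics compare communities $a$ and $b$:
\begin{align*}
\Ds(a,b)\triangleq\frac n8\sum_{k=1}^K\rho_k\frac{(\mu_{ak}-\mu_{bk})^2}{\sigma^2},\qquad
\Dh(a,b)\triangleq\frac n2\sum_{k=1}^K\rho_k\int\Big(\sqrt{\mathrm dQ_{ak}}-\sqrt{\mathrm dQ_{bk}}\Big)^2 .
\end{align*}
Up to $o(\log n)$, the first is the Gaussian semi-metric $\Dg$ of~\cite{EN} evaluated at the means and variances of the edge sums. We assume that the limits
\begin{align*}
\gamma\triangleq\lim_{n\to\infty}\min_{a\ne b}\frac{\Ds(a,b)}{\log n},\qquad
\gamma^*\triangleq\lim_{n\to\infty}\min_{a\ne b}\frac{\Dh(a,b)}{\log n}
\end{align*}
exist. They satisfy $\gamma\le\gamma^*$ by~\eqref{eq:gam} below. For $\beta\ge0$ define
\begin{equation*}
\cE(\beta)\triangleq
\begin{cases}
\min\Big\{\gamma^*,\ \big(2\sqrt\gamma-\min\{\sqrt\gamma,\sqrt{\eta-\beta}\}\big)^2\Big\}, &\beta<\eta,\\[2pt]
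\gamma^*, &\beta\ge\eta .
\end{cases}
\end{equation*}

\begin{Theorem}\label{thm:main}
Assume (A1)--(A3), and fix $\beta\ge0$ and $\varepsilon>0$.
\begin{itemize}
\item If $\cE(\beta)+\varepsilon<1$, then every algorithm with at most $n^{\beta+o(1)}$ queries has $N\ge n^{1-\cE(\beta)-\varepsilon}$ w.h.p.
\item Some algorithm with at most $n^{\beta+\varepsilon}$ queries has $N\le n^{1-\cE(\beta)+\varepsilon}$ w.h.p. It uses polynomially many operations on real numbers, including evaluations of the $s_{ab}$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor:exact}
Assume (A1)--(A3) and $\gamma^*>1$, and let
\[
\alpha\triangleq\big(\eta-(2\sqrt\gamma-1)_+^2\big)_+ .
\]
For every $\varepsilon>0$, exact recovery is possible with $n^{\alpha+\varepsilon}$ queries. For $0<\varepsilon<\alpha$, every algorithm with at most $n^{\alpha-\varepsilon}$ queries has $\Prob(N=0)\to0$.
\end{Corollary}

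The corollary follows because $\cE(\beta)>1$ for $\beta>\alpha$ and $\cE(\beta)<1$ for $0\le\beta<\alpha$.

\begin{Remark}
The exponent has a geometric meaning. After scaling, the $K$ edge sums of a node lie near one of $K$ centers, the closest two of which are $2\sqrt\gamma$ apart. About $n^{1-t^2}$ nodes lie farther than $t$ from their center. With $n^\beta$ queries one can read all edges of about $n^{1+\beta-\eta}$ nodes, which covers those farther than $t=\sqrt{\eta-\beta}$ from every center. An error goes unnoticed only if a node lands within $t$ of a wrong center. The converse says that no other use of the queries has a better exponent. In particular, $d^{1-\varepsilon}$ queries cannot raise the exponent above $4\gamma$, however large $\gamma^*$ is.
\end{Remark}

The converse is derived from the next result, in which there are no communities.

\begin{Theorem}\label{thm:pred}
Let $A$ be symmetric with zero diagonal and independent entries above the diagonal, and let $1/n\le p\le1$. Suppose that each entry is nonzero with probability at most $p$, and that its distribution is at least $cp$ times Lebesgue measure on some interval of length $c$. For $i\ne j$ let $r_{ij}$ be a function of $A_{ij}$, and suppose that
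\[
\E\, r_{ij}=\E[A_{ij}r_{ij}]=0,\qquad \E\, e^{c|A_{ij}|}+\E\, e^{c|r_{ij}|}\le C .
\]
Then the transcript $T$ of any algorithm with $m\ge1$ queries satisfies
\begin{equation}\label{eq:pred}
\sum_{i=1}^n\E\Big(\E\Big[\sum_{j\ne i}r_{ij}\,\Big|\,T\Big]\Big)^2\le C'\,nm\log^{18}n ,
\end{equation}
where $C'$ depends only on $c$ and $C$.
\end{Theorem}

\begin{Remark}
When $\Var r_{ij}$ is of order $p$, the total variance of the row sums is of order $nd$. Orthogonality to $A_{ij}$ is needed, since one query returns all row sums of $A$. Some continuity is needed in both theorems. If the weights take values in a countable set, one query whose coordinates are linearly independent over the field generated by that set reveals $A$.
\end{Remark}

\section{Proofs}

We begin with expansions used in both halves of Theorem~\ref{thm:main}. Call a function \emph{regular} if it satisfies~\eqref{eq:reg} for some constants. Bound each of several functions by the largest of their absolute values. This shows that regularity is preserved by centering and by linear combinations with bounded coefficients, and that~\eqref{eq:reg} also holds under each $Q_{ab}$. Put $\langle u,v\rangle\triangleq\Cov_Q(u,v)/p$ and $\|u\|^2\triangleq\langle u,u\rangle$. Write $\E_{ab}$ for expectation under $Q_{ab}$. Since $\delta^2p=(\log n)/n$, Taylor's formula gives, for regular $u$ and $v$,
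\begin{align}
\E_{ab}u-\E_Qu&=\delta p\big(\langle u,s_{ab}\rangle+O(\delta)\big),\qquad
\Cov_{ab}(u,v)=p\big(\langle u,v\rangle+O(\delta)\big),\label{eq:mean}\\
\log\E_{ab}e^{\delta(u-\E_{ab}u)}&=\frac{\log n}{2n}\big(\|u\|^2+O(\delta)\big),\label{eq:mgf}\\
\delta\,\E_{ak}s_{bl}&=\frac{\log n}{2n}\big(\|s_{ak}\|^2-\|s_{ak}-s_{bl}\|^2+O(\delta)\big).\label{eq:kl}
\end{align}
The last line uses $\E_Qe^{\delta s_{bl}}=1$. By (A2) and~\eqref{eq:mean}, $\|w\|\ge c$.

It suffices to prove Theorem~\ref{thm:main} along a further subsequence of any subsequence. We may thus assume that all inner products among $w$ and the $s_{ab}$ converge. Then $\Ds(a,b)/\log n$ and $\Dh(a,b)/\log n$ converge to
\begin{equation}\label{eq:gam}
\gamma_{ab}=\lim\frac18\sum_k\rho_k\frac{\langle s_{ak}-s_{bk},w\rangle^2}{\|w\|^2},\qquad
\gamma^*_{ab}=\lim\frac18\sum_k\rho_k\|s_{ak}-s_{bk}\|^2 .
\end{equation}
Write $\Prob_x,\E_x$ for conditioning on $x$. All estimates under $\Prob_x$ are uniform over labelings whose community sizes are within $n^{2/3}$ of $\rho_kn$, and $x$ is such a labeling w.h.p. In the lower bounds we fix the seed, so the algorithm is deterministic.

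\subsection{Proof of Theorem~\ref{thm:main}: Converse}

Fix $a\ne b$. For a node with $x_i=a$, the likelihood ratio for changing its label to $b$ is
\[
\Lambda_i\triangleq\exp\Big(\delta\sum_{j\ne i}(s_{bx_j}-s_{ax_j})(A_{ij})\Big).
\]

\begin{Lemma}\label{lem:flip}
For each $x$ let $T_x$ be a function of $A$ that determines $T$, and let $L_i\triangleq\E_x[\Lambda_i\,|\,T_x]$. Suppose that $\sum_{i:x_i=a}\min\{1,L_i\}\ge h_n$ w.h.p., and that $k+1=o(h_n)$. Then $N>k$ w.h.p.
\end{Lemma}
\begin{proof}
Let $N_0(x)$ be the Hamming distance from $\hat x$ to $x$. Let $x^i$ be $x$ with label $i$ changed from $a$ to $b$. The event $\{N_0(x)\le k,\ \hat x_i=a\}$ is determined by $T_x$. Hence its probability under $\Prob_{x^i}$ is the $\Prob_x$-expectation of $L_i$ on that event. On the event, $N_0(x^i)\le k+1$, and $i$ is one of the nodes where $\hat x$ and $x^i$ differ. The prior probability of $x$ is $\rho_a/\rho_b$ times that of $x^i$. Summing over $x$ and $i$ gives
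\[
\E\Big[\one\{N_0(x)\le k\}\sum_{i:\,x_i=\hat x_i=a}L_i\Big]\le\frac{\rho_a}{\rho_b}(k+1).
\]
Outside an event of vanishing probability, $N_0(x)\le k$ forces the inner sum to be at least $h_n-k$. Therefore $\Prob(N_0(x)\le k)\to0$. Apply this to each of the $K!$ renamings of $\hat x$.
\end{proof}

\begin{Lemma}\label{lem:count}
Let $u_1,\dots,u_K$ be regular, with $\E_{ak}u_k=0$ and $\sum_k\rho_k\|u_k\|^2\to8g$. Fix $t\in[0,1)$ and $\varepsilon'>0$. Then w.h.p.\ at least $n^{1-t^2-\varepsilon'}$ nodes $i$ of community $a$ satisfy
\[
\delta\sum_{j\ne i}u_{x_j}(A_{ij})\ge(4t\sqrt g-\varepsilon')\log n .
\]
\end{Lemma}
\begin{proof}
Take a set $I$ of $\lfloor n/\log n\rfloor$ nodes of community $a$. For $i\in I$, split the sum according to whether $j\in I$. By~\eqref{eq:mgf}, the part with $j\in I$ has a bounded moment generating function at every fixed argument. So w.h.p.\ it is at least $-\frac12\varepsilon'\log n$ for all $i\in I$. The other parts are independent over $i$, and have logarithmic moment generating function $(4g\lambda^2+o(1))\log n$ at each fixed $\lambda$. By the G\"artner--Ellis theorem, each exceeds $(4t\sqrt g-\frac12\varepsilon')\log n$ with probability at least $n^{-t^2-o(1)}$. (For $g=0$ this probability tends to one.) Chebyshev's inequality completes the proof.
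\end{proof}

The next lemma says that, for most nodes, the transcript rejects a wrong label no more strongly than the $K$ edge sums do.

\begin{Lemma}\label{lem:lr}
Suppose that the algorithm makes $m\ge1$ queries. Decompose
\[
s_{bk}-s_{ak}=\E_{ak}(s_{bk}-s_{ak})+u_k+r_k ,
\]
where $u_k$ is a multiple of $w-\mu_{ak}$ and $r_k$ is orthogonal to $1$ and $w$ in $L^2(Q_{ak})$. Let $Z_i\triangleq\delta\sum_{j\ne i}u_{x_j}(A_{ij})$. There is a choice of $T_x$ for which, w.h.p., all but $n^{1+o(1)}m/d$ nodes of community $a$ satisfy
\[
\log L_i\ge Z_i-(4\gamma_{ab}+o(1))\log n .
\]
\end{Lemma}
\begin{proof}
Let $R_i\triangleq\delta\sum_{j\ne i}r_{x_j}(A_{ij})$. By~\eqref{eq:mean}--\eqref{eq:gam}, the functions $u_k,r_k$ are regular, $\sum_k\rho_k\|u_k\|^2\to8\gamma_{ab}$, and
\begin{equation}\label{eq:split}
\log\Lambda_i=Z_i+R_i-(4\gamma^*_{ab}+o(1))\log n,\qquad
\Var_x R_i=(8\gamma^*_{ab}-8\gamma_{ab}+o(1))\log n .
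\end{equation}

Append the indicator vectors of the $K$ communities to the queries. Divide the nodes into $B=\lceil\log^4n\rceil$ nearly equal groups, and replace each query by its $B$ restrictions to the groups. Let $T_x$ be the transcript of these $(m+K)B$ queries. It determines $T$ and every $Z_i$.

Each unordered pair of groups defines a block of $A$, and the blocks are independent under $\Prob_x$. Every coordinate of an answer is a function of one block and of the earlier answers. Conditioning independent variables on a function of one of them leaves them independent. By induction, the blocks are independent given $T_x$. (This is the rectangle property of communication protocols.) Write $R_i=\sum_HR_{iH}$, where $R_{iH}$ collects the terms with $j$ in group $H$. These $B$ terms are independent given $T_x$.

Let $m_{iH}\triangleq\E_x[R_{iH}\,|\,T_x]$. For each $H$, apply Theorem~\ref{thm:pred} under $\Prob_x$ to $r_{ij}=r_{x_j}(A_{ij})\one\{x_i=a,\,j\in H\}$. This gives
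\[
\sum_{i:x_i=a}\sum_H\E_x m_{iH}^2\le C\delta^2n(m+K)B^2\log^{18}n\le n^{1+o(1)}m/d .
\]
By the Cauchy--Schwarz and Markov inequalities, w.h.p.\ all but $n^{1+o(1)}m/d$ of these nodes have $\sum_H|m_{iH}|\le1/2$.

Let $\xi\triangleq1/\log n$ and $Y_{iH}\triangleq\min\{R_{iH}^2,\xi^2\}$. Regularity gives $\E_xR_{iH}^4\le C(\log n/B)^2+C\delta^2(\log n)/B$. Since $0\le R_{iH}^2-Y_{iH}\le R_{iH}^4/\xi^2$, we have $\sum_H\E_xY_{iH}=\Var_xR_i-O(1)$. The $Y_{iH}$ are independent over $H$ and nonnegative, with $\sum_H\E_xY_{iH}^2\le C/\log n$. Hence their sum falls below its mean by $\sqrt{\log n}$ with probability at most $e^{-c\log^2n}$. Apply Markov's inequality to the conditional probability of this event. It follows that w.h.p., for every $i$, the numbers $v_{iH}\triangleq\E_x[Y_{iH}\,|\,T_x]\in[0,\xi^2]$ satisfy
\[
\sum_Hv_{iH}\ge\Var_xR_i-o(\log n).
\]

For all real $z$ we have $e^z\ge1+z+(\frac12-\xi)\min\{z^2,\xi^2\}$, and $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$. So, whenever $\sum_H|m_{iH}|\le1/2$, conditional independence yields
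\begin{align*}
\log\E_x[e^{R_i}\,|\,T_x]&\ge\sum_H\log\big(1+m_{iH}+(\tfrac12-\xi)v_{iH}\big)\\
&\ge(\tfrac12-2\xi)\sum_Hv_{iH}-1\ge\tfrac12\Var_xR_i-o(\log n).
\end{align*}
Combining this with~\eqref{eq:split} proves the lemma.
\end{proof}

By Lemma~\ref{lem:flip}, it is enough to find $a,b$ and $T_x$ such that, w.h.p.,
\begin{equation}\label{eq:goal}
\sum_{i:x_i=a}\min\{1,L_i\}\ge n^{1-\cE(\beta)-\varepsilon/2}.
\end{equation}

Suppose first that $\cE(\beta)=\gamma^*$, so that $\gamma^*<1$. Choose $a,b$ with $\gamma^*_{ab}=\gamma^*$, and let $T_x=A$. Apply Lemma~\ref{lem:count} to the centered functions $s_{bk}-s_{ak}$, with $t=\sqrt{\gamma^*}$. It gives $n^{1-\gamma^*-\varepsilon'}$ nodes with $\Lambda_i\ge n^{-2\varepsilon'}$, and~\eqref{eq:goal} follows for small $\varepsilon'$.

Otherwise $\beta<\eta$. Choose $a,b$ with $\gamma_{ab}=\gamma$, and take $T_x$ from Lemma~\ref{lem:lr}. Fix $t\in[0,\sqrt\gamma]$ and $\varepsilon'>0$ with $t^2+\varepsilon'<\eta-\beta$. Lemma~\ref{lem:count} gives $n^{1-t^2-\varepsilon'}$ nodes with $Z_i\ge(4t\sqrt\gamma-\varepsilon')\log n$. Lemma~\ref{lem:lr} has at most $n^{1-(\eta-\beta)+o(1)}$ exceptions, which is a vanishing fraction of this number. Therefore, w.h.p.,
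\[
\sum_{i:x_i=a}\min\{1,L_i\}\ge n^{1-t^2+4t\sqrt\gamma-4\gamma-3\varepsilon'}=n^{1-(2\sqrt\gamma-t)^2-3\varepsilon'} .
\]
Taking $t$ close to $\min\{\sqrt\gamma,\sqrt{\eta-\beta}\}$ and $\varepsilon'$ small gives~\eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}: Achievability}

The algorithm follows the usual pattern of a rough clustering followed by nodewise tests~\cite{AS,GMZZ}. Spending extra measurements on doubtful nodes is an idea from adaptive sampling~\cite{YP14}, and the balance between doubtful and wrong decisions is that of decoding with erasures~\cite{Forney}. We may assume $\cE(\beta)>0$. Then $\gamma^*>0$, and also $\gamma>0$ if $\beta<\eta$.

\emph{Reading columns.} Suppose that every node has at most $\ell$ neighbors in a set $U$. Make the $2\ell$ queries with coordinates $i^h\one\{i\in U\}$, $0\le h<2\ell$. Any $2\ell$ columns of this Vandermonde system are independent, so the answers determine every row of $A$ restricted to $U$. Prony's method computes these rows with polynomially many operations. If $\beta\ge\eta$, we read the whole matrix in this way, with $\ell=\lceil2d\rceil$.

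\emph{Rough labels.} If $\beta<\eta$, let $u(w)=w$. Otherwise let $u$ be a combination of the $s_{ab}$ with coefficients in $[-1,1]$. In both cases we require
\begin{equation}\label{eq:sep}
\min_{a\ne b}\sum_k\rho_k\langle u,s_{ak}-s_{bk}\rangle^2\ge c .
\end{equation}
In the first case this holds because $\gamma>0$. In the second case, since $\gamma^*>0$, each pair $a\ne b$ has a $k$ for which $\langle u,s_{ak}-s_{bk}\rangle$ is a linear form in the coefficients with norm bounded below. Uniformly random coefficients then satisfy~\eqref{eq:sep} with positive probability, so a suitable $u$ exists.

Split the nodes at random into $q\ge3$ nearly equal groups, where $q$ is a large constant, and put $\zeta\triangleq1-1/q$. Fix a group $H$. Let $W$ be the matrix with entries $u(A_{ij})$, for distinct $i,j\notin H$, and zero diagonal. We use two published facts.
\begin{itemize}
\item A symmetric matrix with independent centered entries bounded by $M$, whose rows have total variance at most $v$, has operator norm $O(\sqrt v+M\sqrt{\log n})$ w.h.p.~\cite{BvH}.
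\item Randomized subspace iteration with $O(K\log n)$ products returns a matrix of rank at most $2K$ whose expected distance to $W$, in operator norm, is at most a constant times the $(K+1)$th singular value of $W$~\cite[Theorem 1.2]{HMT}.
\end{itemize}
Truncate the entries at $\log^2n$. The first fact shows that w.h.p.\ $W$ is within $O(\sqrt d)$ of the matrix $\bar W\triangleq(\E_{x_ix_j}u)$, which has rank at most $K$. The second fact and Markov's inequality then give $\hat W$ with $\|\hat W-\bar W\|_F^2\le d\log\log n$ w.h.p. By~\eqref{eq:mean} and~\eqref{eq:sep}, rows of $\bar W$ from different communities have squared distance at least $cp\log n$.

Choose $K$ rows of $\hat W$ as centers so as to minimize the $K$-means cost. The minimum is at most $4\|\hat W-\bar W\|_F^2$, as one sees by taking the most accurate row in each community. Thus all but $O(n\log\log n/\log n)$ nodes are assigned a center within a third of the minimum separation from their row of $\bar W$. The resulting partition of the nodes outside $H$ has $o(n)$ errors. Given $x$, it is independent of all edges that touch $H$, and we condition on it. Its $K!$ namings can be indexed by permutations $\pi$ so that $z^\pi_j=\pi(x_j)$ for all but $o(n)$ nodes $j$. The algorithm does not know this indexing.

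\emph{Naming the clusters.} For $i\in H$ define
\[
\ell_i^\pi(b)\triangleq\delta\sum_{j\notin H}s_{b z_j^\pi}(A_{ij}).
\]
If $x_i=a$, then by~\eqref{eq:kl} its mean is
\begin{equation}\label{eq:score}
\frac{\zeta\log n}2\Big(\sum_k\rho_k\big(\|s_{ak}\|^2-\|s_{ak}-s_{b\pi(k)}\|^2\big)+o(1)\Big).
\end{equation}
By~\eqref{eq:mgf}, deviations by a fixed multiple of $\log n$ have polynomially small probability. Read the columns of $\lceil\log n\rceil$ random nodes of $H$, and select the naming that maximizes $\sum_i\max_b\ell_i^\pi(b)$ over these nodes.

Call $\pi$ \emph{valid} if for each $a$ there is $\pi'(a)$ with $\|s_{ak}-s_{\pi'(a)\pi(k)}\|\to0$ for all $k$. Then $\pi'$ is a permutation, since $\gamma^*>0$. The identity is valid, and w.h.p.\ the sample contains a constant fraction of nodes from every community. By~\eqref{eq:score}, the selected naming is valid w.h.p. We prove the remaining estimates for each fixed valid $\pi$ and take a union bound. The correct output for node $i$ is $\pi'(x_i)$.

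\emph{Two tests.} The \emph{full test} maximizes $\ell^\pi_i(b)$ over $b$. For $x_i=a\ne b$, equations~\eqref{eq:mgf} and~\eqref{eq:score} give
\[
\E\exp\Big(\tfrac12\ell_i^\pi(\pi'(b))-\tfrac12\ell_i^\pi(\pi'(a))\Big)=n^{-\zeta\gamma^*_{ab}+o(1)} .
\]
So the full test fails with probability at most $n^{-\zeta\gamma^*+o(1)}$. If $\beta\ge\eta$, we apply it to every node.

Now let $\beta<\eta$, and let $n_k$ be the size of cluster $k$ of $z^\pi$. Define points $y_i$ and centers $c_b$ in $\R^K$ by
\[
y_{ik}\triangleq\frac{\sum_{j\notin H:\,z^\pi_j=k}(A_{ij}-\mu)}{\sigma\sqrt{2n_k\log n}},\qquad
c_{bk}\triangleq\frac{n_k(\mu_{bk}-\mu)}{\sigma\sqrt{2n_k\log n}} .
\]
All $y_i$ are obtained from $K$ queries. By~\eqref{eq:mean} and validity, $\E y_i=c_{\pi'(x_i)}+o(1)$, and distinct centers are at least $2\sqrt{\zeta\gamma}-o(1)$ apart. By~\eqref{eq:mgf}, $\E\, n^{2\lambda\cdot(y_i-\E y_i)}=n^{|\lambda|^2+o(1)}$ for each fixed $\lambda\in\R^K$. Chernoff's bound on a fine net of directions gives
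\begin{equation}\label{eq:tail}
\Prob\big(|y_i-c_{\pi'(x_i)}|\ge t\big)\le n^{-t^2+o(1)}\qquad\text{for each fixed }t>0 .
\end{equation}
Put $t_0\triangleq\sqrt{\eta-\beta}$. Let $U$ consist of the nodes of $H$ whose point is farther than $t_0$ from every center. Read the columns of $U$ and apply the full test to these nodes. Give every other node of $H$ the label of its nearest center.

\emph{Number of queries.} Fix a node $j$. The events $\{A_{ij}\ne0,\ |y_i-c_{\pi'(x_i)}|>t_0\}$ are independent over $i\in H\setminus\{j\}$. Each has probability at most $p\,n^{-t_0^2+o(1)}$. Indeed, in the Chernoff bound for~\eqref{eq:tail} the edge $\{i,j\}$ now contributes the factor $\E[\one\{A_{ij}\ne0\}e^{O(\delta)|A_{ij}|}]=O(p)$. The expected number of these events is at most $n^{\beta+o(1)}$. Hence w.h.p.\ every node has at most $n^{\beta+\varepsilon/2}$ neighbors in $U$, and $O(n^{\beta+\varepsilon/2})$ queries read its columns. All other steps use $O(\log n)$ queries.

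\emph{Number of errors.} A wrongly labeled node outside $U$ is within $t_0$ of a wrong center, and is at least as close to that center as to its own. Its distance from its own center is therefore at least
\[
\max\big\{\sqrt{\zeta\gamma},\ 2\sqrt{\zeta\gamma}-t_0\big\}-o(1).
\]
Apply~\eqref{eq:tail} and add the failure probability of the full test. For large $q$, in both ranges of $\beta$, the expected number of errors in $H$ is $o(n)$ and is at most $n^{1-\cE(\beta)+\varepsilon/2}$.

Run the procedure on every group. To match the names used in two groups, compare both with the rough partition of the complement of a third group. All three labelings have $o(n)$ errors, so matching by largest overlap is correct w.h.p. Markov's inequality gives $N\le n^{1-\cE(\beta)+\varepsilon}$ w.h.p. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pred}}

The proof uses the continuous component to make a small random set of edges exactly Gaussian. A change in almost any other edge can be absorbed by these edges without altering the transcript. This lets us build a variable that is close to each row sum and has conditional mean zero given $T$. Several ingredients have precedents: splitting off a regular part of a distribution~\cite{Num}, counting sign patterns of low-rank matrices~\cite{SAJ}, and factorization by a minimax argument~\cite{Maurey}. Bounding a conditional expectation by subtracting a term that is invisible to the observation is in the spirit of~\cite{ABBN}.

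We may assume that $n$ is large, and that $m\le n$, since the left side of~\eqref{eq:pred} is $O(n^2)$. An edge $e$ is any unordered pair of nodes, whether or not its weight is zero. Put
\[
\tau\triangleq\frac1{\log n},\qquad\kappa\triangleq\frac{cp}{\log n},\qquad\Theta\triangleq\frac{20p}\kappa,\qquad M\triangleq2\log^2n ,
\]
where $c$ is the constant in the statement.

\emph{Soft and hard edges.} Let $w_e$ be the midpoint of the interval for $A_e$. The law $\mathcal N(w_e,\tau^2)$ conditioned on this interval has density at most $\frac12\log n$. So the law of $A_e$ is a mixture of this conditioned Gaussian, with weight $\kappa$, and of another law $\nu_e$. Call $e$ \emph{soft} or \emph{hard} accordingly, and let $S$ be the set of soft edges. We have $\Prob(e\text{ hard}\,|\,A_e)\ge1/2$. For $e=\{i,j\}$ define
\[
\tilde r_{ij}\triangleq\frac{r_{ij}\,\one\{e\text{ hard}\}}{\Prob(e\text{ hard}\,|\,A_e)},\qquad R_i\triangleq\sum_{j\ne i}\tilde r_{ij}.
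\]
Then $\E[\tilde r_{ij}\,|\,A]=r_{ij}$, so the left side of~\eqref{eq:pred} equals $\sum_i\E(\E[R_i\,|\,T])^2$. Moreover, $\tilde r_{ij}$ is orthogonal to $1$ and $w$ under $\nu_e$.

We make three negligible changes. First, remove the conditioning of the Gaussians. Second, condition $\nu_e$ on $|w|,|\tilde r_{ij}|,|\tilde r_{ji}|\le\log^2n$. Third, restore orthogonality under the new $\nu_e$ by subtracting an affine function from $\tilde r_{ij}$ on hard edges. The coefficients of that function are $n^{-\omega(1)}$, because the variance of $\nu_e$ is at least of order $p\ge1/n$. The old and new models can be coupled so that their transcripts differ with probability $n^{-\omega(1)}$ and their $R_i$ differ by $n^{-\omega(1)}$ in $L^2$. In the formula
\[
\E(\E[R_i\,|\,T])^2=\sup_g\E\big[2R_i\,g(T)-g(T)^2\big],
\]
the restriction $|g|\le n^2$ costs $n^{-\omega(1)}$. Hence the quantity to be bounded changes by $n^{-\omega(1)}$.

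From now on, $A_e=w_e+\tau G_e$ for $e\in S$, where $G$ is a standard Gaussian vector. Hard weights and the $\tilde r_{ij}$ are bounded by $M$. Both $\Prob(A_e\ne0)$ and $\nu_e(\R\setminus\{0\})$ are at most $2p$. Let $\omega_e\triangleq p+\one\{A_e\ne0\}$. Since $\tilde r_{ij}$ has mean zero under $\nu_e$, its absolute value at weight zero is at most $4Mp$. Consequently
\begin{equation}\label{eq:rsize}
\tilde r_{ij}^{\,2}\le CM^2\omega_e,\qquad\int|\tilde r_{ij}|\,\mathrm d\nu_e\le CMp .
\end{equation}

For $V\in\R^{n\times m}$, let $\cX(V)$ be the space of vectors $\big((VY^\top+YV^\top)_{ij}\big)_{i<j}$ with $Y\in\R^{n\times m}$. Its dimension is at most $nm$. Knowing $AV$ is the same as knowing $\sum_eX_eA_e$ for all $X\in\cX(V)$. The first lemma says that the soft edges are a fair sample of all edges, for all these measurements at once.

\begin{Lemma}\label{lem:sample}
There is a random variable $D\ge0$ with $\E D\le Cnm\log n$ such that, for all $V$ and all $X\in\cX(V)$,
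\begin{equation}\label{eq:sample}
\sum_e\omega_e\min\{1,X_e^2\}\le\Theta\big(|X_S|^2+D\big).
\end{equation}
\end{Lemma}
\begin{proof}
For a fixed vector $u$ with entries in $[0,1]$, let $f(u)\triangleq\sum_eu_e\big(\omega_e/\Theta-\one\{e\in S\}\big)$. By the Cauchy--Schwarz inequality, the exponential of the term for $e$ has expectation at most
\[
e^{u_ep/\Theta}\big(1+2p(e^{2u_e/\Theta}-1)\big)^{1/2}\big(1-\kappa(1-e^{-2u_e})\big)^{1/2}
\le\exp\Big(\frac{5u_ep}\Theta-\frac{u_e\kappa}4\Big)=1 .
\]
Thus $\E e^{f(u)}\le1$.

Classify the pairs $(V,Y)$ by the signs of $X_e-k/n^2$, over all edges $e$ and integers $|k|\le n^2$. These are at most $3n^4$ quadratic polynomials in $2nm$ variables. Warren's theorem~\cite{Warren,Alon} states that $h$ polynomials of degree at most $2$ in $l\le h$ real variables have at most $(Ch/l)^l$ sign patterns, zeros included. So there are at most $n^{Cnm}$ classes. Within one class, each $u_e=\min\{1,X_e^2\}$ varies by at most $2/n^2$, and $f(u)$ varies by at most a constant. Take one representative $u$ from each class, and let $D$ be that constant plus $\max_uf(u)_+$. Then~\eqref{eq:sample} holds, and $\E e^D\le n^{Cnm}$. Jensen's inequality finishes the proof.
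\end{proof}

Now let $V$ be the matrix of the actual queries, and write $\cX=\cX(V)$. The additive term in~\eqref{eq:sample} can be removed by discarding a few edges.

\begin{Lemma}\label{lem:trim}
There is an edge set $F$, determined by $(T,S)$, such that
\[
\E\sum_{e\in F}\omega_e\le4\Theta\,\E D,\qquad\sum_{e\notin F}X_e^2\le\frac{4\Theta}p|X_S|^2\quad\text{for all }X\in\cX .
\]
\end{Lemma}
\begin{proof}
Let $\bar\omega_e\ge p$ and $\bar D$ be the conditional expectations of $\omega_e$ and $D$ given $(T,S)$. Almost surely, \eqref{eq:sample} holds with $\bar\omega_e,\bar D$ for a countable dense set of pairs $(V,Y)$, and so for all of them. Average it over a centered Gaussian vector $X\in\cX$ with an arbitrary covariance $\Sigma$. We have
\[
\E\min\{1,X_e^2\}\ge\tfrac12\min\{1,\Sigma_{ee}\}=\tfrac12\min_{0\le u_e\le1}(1-u_e+u_e\Sigma_{ee}).
\]
Therefore
\[
\sup_\Sigma\ \min_u\ \Big[\sum_e\bar\omega_e(1-u_e+u_e\Sigma_{ee})-2\Theta\sum_{e\in S}\Sigma_{ee}\Big]\le2\Theta\bar D .
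\]
The bracket is affine in each argument, $u$ ranges over a cube, and $\Sigma$ ranges over a convex cone. By the minimax theorem, a single $u$ works for every $\Sigma$. Taking $\Sigma=0$ gives $\sum_e\bar\omega_e(1-u_e)\le2\Theta\bar D$. Taking $\Sigma=tXX^\top$ with $t\to\infty$ gives $\sum_e\bar\omega_eu_eX_e^2\le2\Theta|X_S|^2$. The set $\{e:u_e<1/2\}$ thus has $\bar\omega$-mass at most $4\Theta\bar D$ and satisfies the second inequality of the lemma. Let $F$ be the first set, in a fixed order, with these two properties.
\end{proof}

Let $J$ be the set of hard edges outside $F$. Let $\Pi$ be the orthogonal projection of $\R^S$ onto $\{X_S:X\in\cX\}$. By Lemma~\ref{lem:trim}, there is a unique linear map $\Gamma:\R^S\to\R^J$ with $\Gamma=\Gamma\Pi$ and $\Gamma(\tau X_S)=X_J$ for $X\in\cX$. The matrix $\Omega\triangleq\Gamma\Gamma^\top$ has rank at most $nm$ and operator norm at most $4\Theta/(p\tau^2)$. Hence
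\begin{equation}\label{eq:frob}
p^2\sum_{e,f\in J}\Omega_{ef}^2\le Cnm\log^6n .
\end{equation}
Let $\cF_e$ be the $\sigma$-field generated by $T$, $S$ and all hard weights other than $A_e$.

\begin{Lemma}\label{lem:site}
We have $\E|\Pi G|^2\le nm$. For $e\in J$, the variable $\phi_e\triangleq(\Gamma G)_e+\Omega_{ee}A_e$ can be written as
\begin{equation}\label{eq:field}
\phi_e=h_e-\sum_{f\in J\setminus\{e\}}\Omega_{ef}A_f ,
\end{equation}
where $h_e$ is determined by $T$, $S$ and the hard weights outside $J$. On the event $e\in J$, the conditional law of $A_e$ given $\cF_e$ is
\[
\nu_e^*(\mathrm dw)\ \propto\ \exp\big(\phi_ew-\tfrac12\Omega_{ee}w^2\big)\,\nu_e(\mathrm dw).
\]
\end{Lemma}
\begin{proof}
The transcript, $S$ and the hard weights outside $J$ determine
\[
X_J\cdot A_J+\tau X_S\cdot G=\tau X_S\cdot(\Gamma^\top A_J+\Pi G)\qquad\text{for all }X\in\cX .
\]
So they determine $\Gamma^\top A_J+\Pi G$. Applying $\Gamma$ to this vector gives $h$, and~\eqref{eq:field} follows.

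Next fix $S$, a hard edge $e$, and the other hard weights. View the algorithm as making $nm$ scalar measurements in sequence. After known terms are subtracted, each has the form $aA_e+b\cdot G$, where $(a,b)$ depends on the earlier results. Apply Gram--Schmidt to the vectors $b$, carrying the coefficients $a$ along. A measurement whose residual $b$ is nonzero becomes $y_k=a_kA_e+b_k\cdot G$ with orthonormal $b_k$. Given $A_e$, each $b_k$ is chosen from the past and is orthogonal to its predecessors. So each $b_k\cdot G$ is a standard Gaussian independent of the past. This gives $\E|\Pi G|^2\le nm$, by an argument that does not depend on the choice of $e$.

A measurement whose residual $b$ is zero is redundant, unless its residual $a$ is nonzero. The latter would give $X\in\cX$ with $X_S=0$ and $X_e\ne0$, which cannot happen when $e\in J$. Among transcripts for which it does not happen, the transcript and the sequence $(y_k)$ determine each other, by a rule that does not involve $A_e$. Given $A_e=w$, such sequences have density $\prod_k(2\pi)^{-1/2}\exp(-(y_k-a_kw)^2/2)$. When $e\in J$ we have $a_k=(\Gamma b_k)_e$, so $\sum_ka_k^2=\Omega_{ee}$ and $\sum_ka_ky_k=\phi_e$. Bayes' rule gives the stated law.
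\end{proof}

\emph{A variable with conditional mean zero.} Fix a smooth function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $e\in J$ set
\[
\chi_e\triangleq\one\{M^2\Omega_{ee}\le1\}\,\chi(M\phi_e),\qquad
\psi_e\triangleq\chi_e\,\frac{\mathrm d\nu_e}{\mathrm d\nu_e^*}(A_e),
\]
and set $\chi_e=\psi_e=0$ for $e\notin J$. Then $0\le\psi_e\le C$. By Lemma~\ref{lem:site},
\begin{equation}\label{eq:reweight}
\E[\psi_e\,g(A_e)\,|\,\cF_e]=\chi_e\int g\,\mathrm d\nu_e\qquad\text{for bounded }g .
\end{equation}
For $e=\{i,j\}$ let $z_{ij}\triangleq\psi_e\tilde r_{ij}$. By~\eqref{eq:reweight} and~\eqref{eq:rsize},
\begin{equation}\label{eq:orth}
\E[z_{ij}\,|\,\cF_e]=\E[z_{ij}A_e\,|\,\cF_e]=0,\qquad\E\big[|z_{ij}|\,\big|\,\cF_e\big]\le CMp .
\end{equation}
In particular, subtracting $\sum_jz_{ij}$ from $R_i$ does not change its conditional mean given $T$. For $k\ne j$, independence gives $\E[\tilde r_{ij}\tilde r_{ik}]=0$. Also $\E[z_{ij}\tilde r_{ik}]=0$, because $\tilde r_{ik}$ is $\cF_e$-measurable. Jensen's inequality now yields
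\begin{equation}\label{eq:two}
\sum_i\E(\E[R_i\,|\,T])^2\le\sum_{i}\sum_{j\ne i}\E(\tilde r_{ij}-z_{ij})^2+\sum_i\sum_{j\ne k}\E[z_{ij}z_{ik}] .
\end{equation}

\emph{The first sum in~\eqref{eq:two}.} For $e\in J$ let
\[
t_e\triangleq\min\{1,M^2(\Gamma G)_e^2\}+\min\{1,M^2\Omega_{ee}\}.
\]
If $t_e\le1/4$, then $M|\phi_e|\le\sqrt{t_e}+t_e\le1$. In that case $\chi_e=1$ and $|\log\psi_e|\le C\sqrt{t_e}$. Since $\psi_e$ is bounded, $(1-\psi_e)^2\le Ct_e$ in all cases.

For any $g\in\R^S$ there is $X\in\cX$ with $\tau X_S=M\Pi g$, and then $X_J=M\Gamma g$. So~\eqref{eq:sample} gives
\[
\sum_{e\in J}\omega_e\min\{1,M^2(\Gamma g)_e^2\}\le\Theta\big(M^2\tau^{-2}|\Pi g|^2+D\big).
\]
Use this once with $g=G$. Use it again, averaged over an independent standard Gaussian $g$, for which $(\Gamma g)_e$ has variance $\Omega_{ee}$. Together these give $\E\sum_{e\in J}\omega_et_e\le Cnm\log^7n$. Soft edges contribute nothing to~\eqref{eq:two}. By~\eqref{eq:rsize} and Lemma~\ref{lem:trim}, the first sum is at most
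\[
CM^2\,\E\Big[\sum_{e\in F}\omega_e+\sum_{e\in J}\omega_et_e\Big]\le Cnm\log^{11}n .
\]

\emph{The second sum in~\eqref{eq:two}.} Let $e=\{i,j\}$ and $f=\{i,k\}$ be distinct. The product $z_{ij}z_{ik}$ vanishes unless $e,f\in J$ and $\Omega_{ee},\Omega_{ff}\le M^{-2}$. We work on this event, which is determined by $(T,S)$. On it, $|\Omega_{ef}|\le M^{-2}$, so $M|\Omega_{ef}A_e|\le1$. We have $\psi_f=\Psi(\phi_f)$ for the $\cF_e$-measurable function
\[
\Psi(\phi)\triangleq\chi(M\phi)\int\exp\big(\phi(w-A_f)-\tfrac12\Omega_{ff}(w^2-A_f^2)\big)\,\nu_f(\mathrm dw).
\]
It satisfies $|\Psi''(\phi)|\le CM^2\one\{M|\phi|\le2\}$. By~\eqref{eq:field}, $\phi_f=\phi^0-\Omega_{ef}A_e$, where $\phi^0$ is $\cF_e$-measurable. Taylor's formula gives
\[
\big|\psi_f-\Psi(\phi^0)+\Psi'(\phi^0)\Omega_{ef}A_e\big|\le CM^4\Omega_{ef}^2\,\one\{M|\phi^0|\le3\}.
\]
By~\eqref{eq:orth}, the constant and linear terms have zero conditional mean when multiplied by $z_{ij}$. This is where orthogonality to $w$ is used. Hence
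\[
\big|\E[z_{ij}z_{ik}\,|\,\cF_e]\big|\le CM^5p\,\Omega_{ef}^2\,|\tilde r_{ik}|\,\one\{M|\phi_f|\le4\}.
\]
When $M|\phi_f|\le4$ we have $\nu_f^*\le C\nu_f$. Conditioning the right side on $\cF_f$ and using~\eqref{eq:rsize}, we obtain
\[
\big|\E[z_{ij}z_{ik}]\big|\le CM^6p^2\,\E\big[\Omega_{ef}^2\one\{e,f\in J\}\big].
\]
Each ordered pair of distinct edges appears at most once in the second sum. By~\eqref{eq:frob}, that sum is at most $Cnm\log^{18}n$. This proves~\eqref{eq:pred}. \hfill$\square$

\section{Gaussian and Exponential Weights in Complete and Incomplete Graphs}\label{sec:ex}

Suppose that an edge between communities $a$ and $b$ is present with probability $\theta_{ab}$, and then has weight distribution $\mathcal N(\bar\mu_{ab},\bar\sigma_{ab}^2)$. Assume either that $\theta_{ab}=\theta=1$, or that $\theta_{ab}=\theta(1+O(\delta))$ with $\theta=n^{\eta-1+o(1)}\le1/3$. Take $p=\min\{1,2\theta\}$. Assume also that $\bar\mu_{ab}=\bar\mu+O(\delta)$ and $\bar\sigma_{ab}^2=\bar\sigma^2+O(\delta)$, for constants $\bar\mu$ and $\bar\sigma>0$. Let $Q$ have parameters $\theta,\bar\mu,\bar\sigma^2$. On present edges, $s_{ab}$ is a quadratic polynomial with bounded coefficients. On absent edges it is $O(\theta)$. So (A1)--(A3) hold, and
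\[
\Ds(a,b)=\frac n8\sum_k\rho_k\frac{(\theta_{ak}\bar\mu_{ak}-\theta_{bk}\bar\mu_{bk})^2}{\theta\,[\bar\sigma^2+(1-\theta)\bar\mu^2]} .
\]
This is the leading term of the Gaussian approximation in~\cite{EN}. If $\gamma^*>1$, Corollary~\ref{cor:exact} shows that exact recovery is possible with $n^\varepsilon$ queries for every $\varepsilon>0$ if and only if
\[
\gamma\ge\frac{(1+\sqrt\eta)^2}4 .
\]
For complete graphs the boundary is $\gamma=1$, the value found in~\cite{EN}. For $\eta<1$ it is lower, because one query can then read many columns at once.

As an example, take two equally likely communities in a complete graph. Let the weights be $\mathcal N(\delta,1+2\delta)$ within communities and $\mathcal N(-\delta,1-2\delta)$ between them. Then $\gamma=1/2$ and $\gamma^*=3/2$. Exact recovery is possible, and it takes $n^{2\sqrt2-2+o(1)}$ queries, where $2\sqrt2-2\approx0.83$. Thus the condition $\gamma>1$, stated as necessary in~\cite[Theorem 1]{EN}, is not necessary for unrestricted estimators when the variances depend on the communities.

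Exponential weights with rates $\lambda+O(\delta)$ also satisfy the assumptions. In a complete graph the functions $s_{ab}$ are affine, so $\gamma=\gamma^*$, and $n^\varepsilon$ queries suffice whenever $\gamma^*>1$. This changes when edges are deleted independently of the communities. If each edge is kept with probability $\theta=n^{\eta-1}$, $0<\eta<1$, then~\eqref{eq:gam} gives $\gamma=\gamma^*/2$. As $\gamma^*$ decreases to one, the query exponent tends to $(\eta-(\sqrt2-1)^2)_+$.

Two regimes lie outside Theorem~\ref{thm:main}. When the average degree is of order $\log n$, as in the incomplete graphs of~\cite{EN}, $O(\log n)$ Vandermonde queries recover the whole matrix w.h.p., so edge sums lose nothing. When the distributions differ by much more than the critical scale while their means do not, (A3) fails, and we do not determine the optimal number of queries.

\end{document}
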